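# A Short Convergence Proof for the Projection Algorithm of Lin and Lin for Multicommodity Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lin and Lin handle the coupling capacity constraints of a $K$-commodity flow problem by a successive projection and (truncated) seal algorithm. Their main theorem says that, on an arc of nonnegative capacity, this algorithm finds the exact Euclidean projection in at most $K$ iterations. We prove the theorem by adding up the moves of the algorithm. Each move is directed along the inward normal of a valid inequality that is tight at the output, so their sum certifies that the output is optimal. The proof needs no induction on the dimension, no sorting, and no threshold formula or other prior description of the projection. It also leads to a short proof that every limit point of their dual projected pseudo-quasi-Newton method maximizes the dual function.

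**Keywords:** multicommodity flow; projection; simplex; finite termination; dual methods

## 1. INTRODUCTION

This paper concerns the method of Lin and Lin [11] for the convex multicommodity network flow problem

$$\min \sum_{a=1}^m Z_a\Big(\sum_{k=1}^K f_a^k\Big), \tag{1a}$$

subject to

$$\mathcal E f=b, \tag{1b}$$

$$f_a^k\ge 0,\qquad \sum_{k=1}^K f_a^k\le d_a\qquad\text{for all } a,k. \tag{1c}$$

Here $f_a^k$ is the flow of commodity $k$ on arc $a$, $Z_a$ is the arc cost, $d_a$ is the arc capacity, and (1b) collects the flow conservation equations.

Their method replaces (1a)–(1c) by a sequence of quadratic subproblems through the standard projected Jacobi iteration [1], which we do not revisit. Each subproblem is solved by a *dual projected pseudo-quasi-Newton* (DPPQN) *method*. This method repeatedly projects onto the set (1c), one arc at a time, by the *successive projection and (truncated) seal algorithm*. The main theorem, [11, Theorem 3], states that this algorithm returns the projection in at most $K$ iterations. Its original proof is an induction on $K$ that divides the space into four regions and uses eight lemmas.

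Shorter arguments are known for related algorithms that project onto a simplex. Those known to us take one of two approaches.

The *reduction approach* shows that each discarded component vanishes at the optimum and then passes to a smaller problem. It is associated with the algorithm of Michelot [12] and is also the approach of [11]. Kosachev [10] recently applied it, using the Kuhn–Tucker conditions, to the rule of discarding a most negative component under a general strictly convex quadratic cost. For the Euclidean cost, this is the truncated seal rule up to the treatment of ties.

The *threshold approach* [2, 3, 8, 13, 14] shows that the projection of $y$ has components $\max(y_k-\theta,0)$ and then shows that the algorithm finds the right $\theta$. The most elementary versions we know are those of Wang and Carreira-Perpiñán [14] and Tuenter [13]. The former uses the Kuhn–Tucker conditions and three cases for sorted partial sums. The latter uses two perturbation lemmas and a recursion.

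Our proof omits both stages of either approach. It starts from the output $p$ and writes $y-p$ as a sum over the moves that were made. The key is to use the redundant inequalities $\sum_{k\in A}f_a^k\le d_a$, one for each set $A$ of unsealed commodities met during the run. All of them are tight at $p$, so only the signs of the moves matter.

Accumulating normal vectors to certify a projection is a classical idea, found in the methods of Hildreth [9], Dykstra [4], and Han [7]. A sum over steps with nested supports also occurs in the analysis of projection curves in [6]. Our contribution is the resulting direct proof of [11, Theorem 3], which is complete in Section 2. In Section 3, we deduce the convergence theorem for the DPPQN method, [11, Theorem 4], by way of a bound of Giselsson [5] that we reprove.

**Assumptions.** $K\ge1$, every capacity is nonnegative, and arithmetic is exact. The condition on the capacities says only that the set (1c) is nonempty.

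## 2. THE SUCCESSIVE PROJECTION AND (TRUNCATED) SEAL ALGORITHM

### 2.1. Preliminaries

Fix an arc $a$, put $d=d_a$, and let

$$C=\Big\{z\in\mathbb R^K : z\ge0,\ \sum_{k=1}^K z_k\le d\Big\}.$$

For a set $A$ of commodities, we write $z(A)=\sum_{k\in A}z_k$ and let $\mathbf 1_A$ be the indicator vector of $A$. The norm $\|\cdot\|$ is Euclidean.

In [11], an increment $\tilde df_a$ is projected onto $C-f_a(l)$, where $f_a(l)\in\mathbb R^K$ is the current flow on the arc. Translation preserves distances, so this is the same as projecting $y=f_a(l)+\tilde df_a$ onto $C$. In the translated variables, the algorithm is as follows. The set $A$ is called $\mathcal K'(a)$ in [11].

**Step SP1.** Set $x_k=\max(y_k,0)$ for all $k$, and set $A=\{k:y_k\ge0\}$.

**Step SP2.** If $x(A)\le d$, output $x$ and stop. Otherwise, let $\eta=(d-x(A))/|A|$.

**Step SP3.** Add $\eta$ to $x_k$ for all $k\in A$.

**Step SP4.** Let $\tau=\min_{k\in A}x_k$. If $\tau\ge0$, output $x$ and stop. Otherwise, subtract $\tau$ from $x_k$ for all $k\in A$, remove from $A$ all $k$ with $x_k=0$, and go to Step SP2.

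An *iteration* is one pass beginning at Step SP2. The components outside $A$ are *sealed*: they are zero and never change again.

### 2.2. Proof of the Convergence of the Algorithm

**Lemma 1.** *The algorithm stops in at most $K$ iterations at a point $p\in C$. If Step SP3 is ever executed, the components of $p$ sum to $d$.*

*Proof.* We have $x\ge0$ whenever Step SP2 is entered, so a stop at the first test gives $p\in C$.

Suppose instead that $x(A)>d$. Then $A\neq\emptyset$ because $d\ge0$, and Step SP3 makes $x(A)=d$. If Step SP4 stops, the output is nonnegative with sum $d$. Otherwise, it raises the sum above $d$ and seals at least one zero component, so we are back in the case $x(A)>d$ with a smaller $A$. Since $A$ is nonempty in each such iteration, there are at most $K$ of them. ■

**Theorem 1** ([11, Theorem 3]). *For every $y\in\mathbb R^K$ and $d\ge0$, the algorithm stops in at most $K$ iterations at the unique point $p$ of $C$ nearest to $y$. More precisely,*

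$$\|y-z\|^2\ \ge\ \|y-p\|^2+\|z-p\|^2\qquad\text{for every } z\in C. \tag{2}$$

*Proof.* By Lemma 1, it remains to prove (2). In iteration $j$, Steps SP3 and SP4 together lower all components in the current set $A_j$ by a common amount $s_j$. We have $s_j\ge0$: either $s_j=-\eta>0$, or the smallest of these components is brought from a nonnegative value to zero. Adding up all the moves, including those of Step SP1, gives

$$y-p=\sum_{k:\,y_k<0}y_k\mathbf 1_{\{k\}}+\sum_j s_j\mathbf 1_{A_j},$$

where the second sum is empty if Step SP3 is never executed.

Sealed components stay at zero. Hence $p_k=0$ when $y_k<0$, and $p(A_j)=d$ for every $j$ by Lemma 1. For $z\in C$, we therefore have

$$(y-p)^T(z-p)=\sum_{k:\,y_k<0}y_kz_k+\sum_j s_j\big(z(A_j)-d\big)\ \le\ 0, \tag{3}$$

since every term is nonpositive. Expanding $\|(y-p)-(z-p)\|^2$ gives (2). ■

**Remark 1.** *The proof also applies if the truncation in Step SP4 is replaced by Michelot's rule* [12]*, which sets all negative components to zero and seals them. This again raises the sum above $d$. Each $s_j$ is then $-\eta$, and each raised component adds to* (3) *a nonpositive multiple of $z_k$.*

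## 3. THE DUAL PROJECTED PSEUDO-QUASI-NEWTON METHOD

### 3.1. Preliminaries

Let $\mathcal F$ be the set (1c), let $\bar f$ be the current Jacobi iterate, and let $g$ be the gradient of the cost at $\bar f$. The quadratic subproblem of [11] has a diagonal matrix $H$, whose $K$ entries on arc $a$ all equal some $\gamma_a>0$. Writing $\|w\|_H^2=w^THw$, its Lagrangian and dual function are

$$L(f,\lambda)=\tfrac12\|f-\bar f\|_H^2+g^T(f-\bar f)+\lambda^T(\mathcal Ef-b),\qquad \phi(\lambda)=\min_{f\in\mathcal F}L(f,\lambda).$$

Up to a term independent of $f$, the Lagrangian equals $\frac12\|f-y(\lambda)\|_H^2$, where $y(\lambda)=\bar f-H^{-1}(g+\mathcal E^T\lambda)$. Let $p(\lambda)$ be obtained from $y(\lambda)$ by running the algorithm of Section 2 on every arc. Multiplying (2) by $\gamma_a/2$ and summing over the arcs gives

$$L(f,\lambda)\ge L(p(\lambda),\lambda)+\tfrac12\|f-p(\lambda)\|_H^2\qquad\text{for every } f\in\mathcal F. \tag{4}$$

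In particular, $\phi(\lambda)=L(p(\lambda),\lambda)$.

Put $r(\lambda)=\mathcal Ep(\lambda)-b$ and $Q=\mathcal EH^{-1}\mathcal E^T$, and fix $\delta>0$ and $0<\tau_D<1$. The DPPQN method, defined by (16), (17), and (20)–(22) of [11], is

$$(Q+\delta I)\Delta(t)=r(\lambda(t)),\qquad \lambda(t+1)=\lambda(t)+\beta(t)\Delta(t), \tag{5}$$

where $\beta(t)$ is the first number $\beta$ among $1,\tau_D,\tau_D^2,\dots$ such that

$$\phi(\lambda(t)+\beta\Delta(t))>\phi(\lambda(t))+\tfrac{\delta}{2}\beta\|\Delta(t)\|^2. \tag{6}$$

If $\Delta(t)=0$, this strict test cannot be met, and we understand the sequence to stay at $\lambda(t)$.

### 3.2. Proof of the Convergence of the Method

The lower bound in the next lemma is a special case of [5, Theorem 12].

**Lemma 2.** *For all $\lambda$ and $h$,*

$$-\tfrac12h^TQh\ \le\ \phi(\lambda+h)-\phi(\lambda)-h^Tr(\lambda)\ \le\ 0. \tag{7}$$

*Consequently, $\phi$ is differentiable and $\nabla\phi=r$.*

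*Proof.* For $f\in\mathcal F$ and $w=f-p(\lambda)$, we have

$$L(f,\lambda+h)=L(f,\lambda)+h^Tr(\lambda)+h^T\mathcal Ew.$$

Taking $f=p(\lambda)$ gives the upper bound. The lower bound follows from (4) and

$$\tfrac12\|w\|_H^2+h^T\mathcal Ew=\tfrac12\|w+H^{-1}\mathcal E^Th\|_H^2-\tfrac12h^TQh.\qquad ■$$

**Theorem 2** ([11, Theorem 4]). *Every limit point $\lambda^*$ of the sequence generated by* (5) *and* (6) *maximizes $\phi$ and satisfies $\nabla\phi(\lambda^*)=0$.*

*Proof.* By (5) and the lower bound in (7),

$$\phi(\lambda(t)+\Delta(t))-\phi(\lambda(t))\ \ge\ \tfrac12\Delta(t)^TQ\Delta(t)+\delta\|\Delta(t)\|^2\ \ge\ \delta\|\Delta(t)\|^2. \tag{8}$$

Thus $\beta(t)=1$ whenever $\Delta(t)\ne0$. The values $\phi(\lambda(t))$ are nondecreasing and tend to $\phi(\lambda^*)$ along a subsequence, so they converge. By (8), $\Delta(t)\to0$, and by (5), $r(\lambda(t))\to0$.

For any $\mu$, the upper bound in (7) gives

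$$\phi(\mu)\le\phi(\lambda(t))+(\mu-\lambda(t))^Tr(\lambda(t)).$$

Along a subsequence with $\lambda(t)\to\lambda^*$, this yields $\phi(\mu)\le\phi(\lambda^*)$. So $\lambda^*$ is a maximizer, and the gradient vanishes there. ■

**Comment 1.** *Inequality* (8) *shows that the step-size search of the DPPQN method can be omitted, because the unit step is accepted for every nonzero direction.*

## 4. EXAMPLES

To illustrate (3), take $d=3$ and $y=(5,4,1,-2)$. Step SP1 and the two iterations give

$$(5,4,1,-2)\to(5,4,1,0)\to(4,3,0,0)\to(2,1,0,0)=p.$$

Here $s_1=1$ and $s_2=2$, and (3) has one term for each arrow:

$$(y-p)^T(z-p)=-2z_4+(z_1+z_2+z_3-3)+2(z_1+z_2-3)\le0.$$

The bound of $K$ iterations is attained for $d=1$ and $y=(2,4,\dots,2K)$. When the unsealed components are $2,4,\dots,2n$, Step SP4 finds $\tau=1-n+1/n$. For $n\ge2$, this is negative, so the step seals one component and leaves $2,4,\dots,2(n-1)$. The algorithm therefore stops only when $n=1$.

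## 5. CONCLUSION

We have proved the finite convergence theorem of Lin and Lin for their unmodified algorithm, with any input and any nonnegative capacity. Termination follows from the shrinking of the unsealed set, and optimality follows from the single identity (3). Ties and the case $d=0$ need no separate treatment. The resulting inequality (2) also gives the optimality of all limit points of the DPPQN method and shows that its step-size search is unnecessary.
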